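# DIVERGENCE AND SLOW CONVERGENCE OF THE PROJECTIVE SCALING ITERATES WITH TODD–BURRELL LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

Monteiro proved that, on a linear program in Karmarkar's form with optimal value zero, every projective scaling trajectory converges and meets the optimal face transversally. We show that neither conclusion extends to Karmarkar's algorithm with Todd–Burrell lower bounds and exact line search. On one rational linear program with a three-dimensional feasible set, the iterates fail to converge for a suitable initial bound and uncountably many starting points. From other starting points they converge more slowly than any prescribed rate. For each $\beta>0$ we also give a three-dimensional program on which the iterates converge tangentially to the optimal face, with error at least of order $k^{-\beta}$. This holds for an open set of starting points and every initial bound below the optimal value. In all cases the duality gap tends to zero geometrically. The examples are degenerate, and their starting points are not the center of the simplex.

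**1. Introduction.** We study the linear program

$$\text{(P)}\qquad \min\{c^Tw \mid Aw=0,\ e^Tw=1,\ w\ge 0\},$$

where $w\in\mathbf R^n$, $A$ has full row rank, $e$ is the vector of ones, and some feasible point is positive. Karmarkar's algorithm [6] assumes that the optimal value $r^*$ is zero. Todd and Burrell [12] removed this assumption. They keep a lower bound $z\le r^*$, raise it when a dual estimate permits, and take Karmarkar's step for the objective $c-ze$. The gap $c^Tw^k-z^k$ then tends to zero geometrically. This paper asks whether the points $w^k$ converge when the step minimizes the potential function along the search line.

For a fixed objective the limiting behavior is well understood. Bayer and Lagarias [1] described the continuous trajectories, and Megiddo and Shub [8] studied them near a nondegenerate optimal vertex. Monteiro [9] removed all nondegeneracy assumptions. If $r^*=0$, each trajectory converges to an optimal solution that depends on the starting point, and it arrives transversally to the optimal face [9, Theorems 4.1 and 4.3]. If $r^*>0$, all trajectories converge to the minimizer of the potential [9, Theorem 5.1]. Muramatsu and Tsuchiya [11] proved convergence of the iterates and dual estimates of a long-step discrete version with known optimal value. With known optimal value, the iterates also converge under exact line search, at a geometric rate (Proposition 2.1).

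Earlier negative results are of a different kind. For long-step affine scaling, Hall and Vanderbei [5] found nonconvergent dual estimates and Mascarenhas [7] found a nonoptimal limit. In both examples the primal iterates converge. The ill-behaved central paths of Gilbert, Gonzaga and Karas [4] and of Bolte and Pauwels [2] use nonlinear data or a specially constructed penalty. We know of no earlier linear program on which the Todd–Burrell iterates diverge or converge sublinearly.

We construct two programs, each with a three-dimensional feasible set and an optimal edge. On the first, the iterates from an open set of starting points converge to the midpoint of the edge, tangentially and at a power rate whose exponent can be made arbitrarily small. This happens for every initial bound $z^0<r^*$, however accurate. On the second, suitable starting points give divergence, and others give arbitrarily slow convergence.

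The examples alternate between the two regimes of [9]. The iterates zigzag toward the optimal edge, while a redundant inequality prevents the bound from being raised. As long as the error of the bound is negligible, the position along the edge hardly changes, as in the case $r^*=0$. Eventually the objective error catches up with the error of the bound. For a few iterations the point is then pulled toward the center of the edge, as in the case $r^*>0$. After this the bound is raised and the zigzag resumes. In the first example these episodes are exponentially rare. In the second, the line search can overshoot the center in every episode.

We borrow the passage to a homogeneous problem from [1, 9], the use of a symmetric zigzag from [5, 7], and the weighting of inequalities by repetition from Deza, Nematollahi and Terlaky [3]. As in [9], any interior starting point is allowed. We do not claim that the divergent starting points have positive measure, and we do not treat fixed step sizes.

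In §2 we state the algorithm and describe its line search. In §3 we define the two programs and analyze the zigzag. Slow convergence on an open set is proved in §4, and divergence in §5.

**2. Related results.** Let $W_I$ be the set of positive feasible points of (P). For $w\in W_I$, $D=\operatorname{diag}(w)$ and $z\le r^*$, put

$$d(w,z)=\left[I-DA^T(AD^2A^T)^{-1}AD\right]D(c-ze),$$

$$P(w,z)=n\ln\,(c-ze)^Tw-\sum_j\ln w_j .$$

The algorithm starts from $w^0\in W_I$ and $z^0\le r^*$. Iteration $k$ has two steps.

*Step 1.* If $d(w^k,z^k)>0$, let $z^{k+1}$ be the least $z>z^k$ with $\min_j d_j(w^k,z)=0$. Otherwise let $z^{k+1}=z^k$.

*Step 2.* With $w=w^k$, let $\xi=(D-ww^T)\,d(w,z^{k+1})$. Let $w^{k+1}$ minimize $P(\cdot,z^{k+1})$ on $\{w-\lambda\xi\mid\lambda\ge0\}\cap W_I$.

The new bound is valid because $d(w,z)\ge0$ exhibits a dual feasible solution of value $z$.

It is convenient to parametrize the null space of $A$ by $w_j=\kappa_j\ell_j(x)$, where the $\ell_j$ are linear forms and $\kappa_j>0$. Let $g$ be the linear form in $x$ that represents $(c-ze)^Tw$, and define

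$$H=\sum_j\frac{\nabla\ell_j\nabla\ell_j^T}{\ell_j(x)^2},\qquad h=H^{-1}\nabla g .$$

The normal equations for the projection give

$$d_j=\frac{\ell_j(h)}{\ell_j(x)},\qquad g(v)=\sum_j d_j\frac{\ell_j(v)}{\ell_j(x)}\quad\text{for all }v. \tag{2.1}$$

Step 2 searches the radial projection of the segment

$$x-\theta h,\qquad 0\le\theta<1/\max_j d_j. \tag{2.2}$$

The signs of $d$, this projected segment and the potential are unchanged when $x$ is multiplied by a positive number. We may therefore represent an iterate by any point of its ray.

The following consequence of known results is recorded for comparison; see also [11].

PROPOSITION 2.1. *Let $z^0=r^*=0$. Unless a line search ends at an optimal solution, the iterates converge to an optimal solution $w^*$ and $\|w^k-w^*\|=O(c^Tw^k)$. In particular, they converge geometrically.*

PROOF. The bound never changes, and $c^Tw^k\to0$ geometrically [6]. For fixed forms $\ell_j$ and $g$, there is a constant $C$ such that $\|h\|\le Cg(h)$ at every interior point (Tseng and Luo [13]; see also [10]). Represent successive iterates as in (2.2). For $l>k$ we get

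$$\|x^l-x^k\|\le C\left(g(x^k)-g(x^l)\right).$$

Hence $x^k$ has a limit $x^*$ with $\|x^*-x^k\|\le Cg(x^k)$. Since $g(x^k)/\|x^k\|=O(c^Tw^k)\to0$, the limit is nonzero. Radial projection gives the claim. □

The constant $C$ depends on $g$, so this argument does not cover a changing bound. We next locate the minimizer in Step 2.

LEMMA 2.1. *Let $0<\alpha<\max_jd_j$, and put*

$$t_j=d_j/\alpha,\qquad x(\tau)=x+\tau(x-h/\alpha),$$

$$y_j=\frac{\ell_j(x(\tau))}{\ell_j(x)}=1+\tau(1-t_j),\qquad \bar y=\frac{g(x(\tau))}{g(x)} .$$

*Step 2 searches the interval of $\tau\ge0$ on which all $y_j>0$. Suppose that $g(x(\tau))>0$ on the closure of this interval. Then the minimizer is unique and positive, and it depends continuously on $x$, $z$ and $\alpha$. For $\tau>0$, both*

$$F(\tau)=\sum_j\frac1{y_j}-\frac n{\bar y}
\qquad\text{and}\qquad
G(\tau)=\sum_{i<j}\frac{(t_i-t_j)^2\,[\tau(t_i+t_j-1)-1]}{y_iy_j}$$

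*are negative before the minimizer and positive after it.*

PROOF. We have $x(\tau)=(x-\theta h)/(1-\theta\alpha)$ for $\tau=\theta\alpha/(1-\theta\alpha)$, which identifies the interval. The potential changes by $\varphi(\tau)=n\ln\bar y-\sum_j\ln y_j$, and $\tau\varphi'=F$. By (2.1), $\bar y=\sum t_jy_j/\sum t_j$. Therefore

$$\Big(\sum_j t_jy_j\Big)F=\sum_{i<j}\frac{(y_j-y_i)(t_jy_j-t_iy_i)}{y_iy_j}=\tau G .$$

The $t_j$ are not all equal, since otherwise the segment would end at the origin. Thus $G(0)<0$. Radial projection onto $\{g=1\}$ turns the potential into the strictly convex function $-\sum\ln\ell_j$, up to a constant. This function tends to infinity at the far end of the segment. The assertions follow. □

**3. Two linear programs.** Let $M$ be a large fourth power of an integer. For $x\in\mathbf R^4$ write

$$\sigma=x_1+x_2,\qquad b=(x_3+x_4)/2 .$$

We minimize $\sigma$ subject to $\sigma+b=1$ and to the nonnegativity of $n=2M+L+5$ linear forms. Five of these are

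$$\ell_1=x_1,\quad \ell_2=x_1+a\sigma,\quad \ell_3=x_2,\quad \ell_4=x_2+a\sigma,\quad \ell_5=b+m(x_1,x_2).$$

The others are $M$ copies of $x_3$, $M$ copies of $x_4$ and $L$ copies of $\sigma$. We take $a=2\delta^2$ and the following data.

| Problem | $L$ | $\delta$ | $m$ |
|---|---|---|---|
| (P1) | $0$ | $(1+M^{-1/2})/M$ | $\sigma$ |
| (P2) | $2M$ | $M^{-3/4}$ | $x_1-\delta^2\sigma$ |

There are positive rationals $\kappa_j$ with $\sum\kappa_j\ell_j=\sigma+b$. To find them, give small coefficients to all forms except one copy of each coordinate, and solve for the remaining four. The variables $w_j=\kappa_j\ell_j(x)$ put both problems in the form (P), with rational data and $r^*=0$. The optimal face is the edge $x_1=x_2=0$. Let $w^*$ be its midpoint, which corresponds to $x=(0,0,1,1)$.

From now on we represent an iterate by the point of its ray with $b=1$, and write

$$x=(\sigma p,\ \sigma(1-p),\ 1+\eta,\ 1-\eta),\qquad s=\min(p,1-p),$$

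$$\gamma=-z,\qquad T=\gamma/\sigma .$$

Thus $\eta$ is the position along the optimal edge, and $T$ compares the error of the bound with the objective value. The shifted objective is $g=(1+\gamma)\sigma+\gamma b$. We call $(\sigma,p,\eta,T)$ the *state*. It is a *left* state if $p<1/2$ and a *right* state if $p>1/2$. It is *regular* if

$$\frac1{2M}\le s\le 5M^{-1/2},\qquad |\eta|\le\tfrac12,\qquad 0\le T\le M,\qquad 0<\sigma\le\bar\sigma .$$

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$ and are uniform over the states considered. Constants in $O_M(\cdot)$ may depend on $M$. We choose $\bar\sigma=\bar\sigma(M)$ so small that each of the finitely many error terms $O_M(\sigma)$ below is at most $M^{-3}$ in absolute value.

We first compute the direction. Let $H_N$ be the $2\times2$ matrix contributed to $H$ by $\ell_1,\dots,\ell_4$ and the copies of $\sigma$. Let $S_1$ and $S_2$ be the sum and the sum of squares of

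$$\frac1p,\qquad \frac1{p+a},\qquad -\frac1{1-p},\qquad -\frac1{1-p+a}.$$

On a tangent vector with logarithmic change $\lambda$ in $\sigma$ and change $\pi$ in $p$, the quadratic form $H_N$ equals $(L+4)\lambda^2+2S_1\lambda\pi+S_2\pi^2$. Consequently

$$H_N^{-1}\nabla\sigma=\frac{\sigma^2}{\nu}\,(q,1-q)^T,\qquad q=p-\frac{S_1}{S_2},\qquad \nu=L+4-\frac{S_1^2}{S_2}. \tag{3.1}$$

Direct calculation gives

$$qS_2=\frac1{(1-p)^2}+\frac{1+a}{(1-p+a)^2}-\frac a{(p+a)^2}.$$

The right side increases with $p$ and has a single zero $s_*=\delta(1+O(\delta))$. For a left state, $q<p$, and $q>0$ exactly when $s>s_*$. At a regular left state both $s$ and $a/s$ are $o(1)$, so

$$q=(1+o(1))s^2-(1+o(1))\delta^2,\qquad \nu=L+2+o(1). \tag{3.2}$$

Replacing $p$ by $1-p$ replaces $q$ by $1-q$ and preserves $\nu$.

Put $\omega=\ell_5(h)/\ell_5(x)^2$. The equation $Hh=\nabla g$ becomes

$$(h_1,h_2)^T=H_N^{-1}\big((1+\gamma)\nabla\sigma-\omega\nabla m\big),\qquad
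\frac{h_i}{x_i}=\frac{(\gamma-\omega)x_i}{2M}\quad(i=3,4). \tag{3.3}$$

Define

$$E=\frac{1+\eta^2}{2M},\qquad Q=\frac{m(q,1-q)}{\nu},\qquad R=\sigma^{-2}\,\nabla m^TH_N^{-1}\nabla m .$$

The quantities $Q$ and $R$ are continuous functions of $p$ alone. Substituting (3.3) in the definition of $\omega$ yields

$$\omega=\frac{\gamma E+(1+\gamma)\sigma^2Q}{\ell_5^2+E+\sigma^2R},\qquad \ell_5=1+O(\sigma). \tag{3.4}$$

In particular, $\gamma-\omega$ has the sign of $\gamma-\gamma^\sharp$, where

$$\gamma^\sharp=\frac{\sigma^2Q}{\ell_5^2+\sigma^2(R-Q)}=\sigma^2Q\,(1+O_M(\sigma)). \tag{3.5}$$

We use Lemma 2.1 with $\alpha=\sigma(h)/\sigma(x)$. At a regular state, $\gamma$ and $\omega$ are $O_M(\sigma)$, so $\alpha=(\sigma/\nu)(1+O_M(\sigma))$. Equations (3.1), (3.3) and (3.4) give

$$(t_1,t_2,t_3,t_4)=\left(\frac qp,\ \frac{q+a}{p+a},\ \frac{1-q}{1-p},\ \frac{1-q+a}{1-p+a}\right)+O_M(\sigma). \tag{3.6}$$

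The copies of $\sigma$ have $t_j=1$. The copies of $x_3$ and $x_4$ have exactly $t_j=t(1+\eta)$ and $t_j=t(1-\eta)$, where $t=(\gamma-\omega)/(2M\alpha)$. Moreover,

$$t=\frac{\nu T}{2M+1+\eta^2}+O_M(\sigma),\qquad t_5=t(1+\eta^2)+O_M(\sigma). \tag{3.7}$$

The hypotheses of Lemma 2.1 hold, because $\max(t_1,t_3)>1$ and $\sigma$ is constant along $x(\tau)$. Put

$$Y=b(x(\tau))=1+\tau-\tau t(1+\eta^2).$$

Then $\bar y=(1+\gamma+TY)/(1+\gamma+T)$. With $\tau$ the minimizer, Step 2 produces the state

$$\sigma^+=\frac\sigma Y,\qquad p^+=py_1,\qquad \eta^+=\eta\left(1-\frac{\tau t(1-\eta^2)}Y\right),\qquad T^+=TY. \tag{3.8}$$

The next lemma describes Step 1.

LEMMA 3.1. *Consider a regular state.*

(a) *In* (P1), *Step 1 leaves $\gamma$ unchanged if $s\le s_*$, and replaces it by $\min(\gamma,\gamma^\sharp)$ if $s>s_*$. Here $\gamma^\sharp=\sigma^2/(\nu(1+\sigma)^2)$. This part does not need the restriction $T\le M$.*

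(b) *In* (P2), *Step 1 leaves $\gamma$ unchanged if $s\le0.9\,\delta$. At a left state with $q\ge\delta^2$ and $T\ge1/2$, it replaces $\gamma$ by $\gamma^\sharp\ge0$, which vanishes exactly when $q=\delta^2$.*

PROOF. In (P1) we have $Q=R=1/\nu$ and $0<\omega<1+\gamma$. Thus $d_5>0$, and $(h_1,h_2)$ is a positive multiple of $(q,1-q)$. Hence $d>0$ exactly when $s>s_*$ and $\gamma>\gamma^\sharp$. This proves (a).

In (P2), if $s\le0.9\,\delta$, then (3.2) and (3.6) show that $d_1$ or $d_3$ is negative. In the other case, $Q=(q-\delta^2)/\nu\ge0$ and $\gamma>\gamma^\sharp$. As $\gamma$ decreases to $\gamma^\sharp$, the components $d_1,\dots,d_4$ and $\alpha$ stay positive by (3.6). By (3.3)–(3.5), the other components stay positive until $\gamma^\sharp$ is reached, and there the components for $x_3$ and $x_4$ vanish. □

When $T$ is small, Step 2 moves from one side to the other. We call such a step a *crossing*.

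LEMMA 3.2. *Apply Step 2 at a regular state, with $T\le2M^{-1/2}$ in* (P1) *or $T\le M^{-9/8}$ in* (P2). *The new state is on the opposite side, $1/(2M)\le s^+\le5M^{-1/2}$, and*

$$Y=\frac{1+o(1)}s,\qquad \eta^+=\eta\,\big(1-(1+o(1))t\big).$$

*In* (P1), *$Ms^+=(1+T^+)(1+O(s+T))$. In* (P2), *$Ms^+=1+o(1)$.*

PROOF. We treat a left state. The estimates for a right state are the same with $\ell_1,\ell_2$ and $\ell_3,\ell_4$ exchanged. Consider the values of $\tau$ for which $v=1-py_1$ lies in $[1/(2M),5M^{-1/2}]$.

The numbers $t_1,t_2,t_5,t$ are $o(1)$, and $y_1=(1-v)/s$. Thus $\tau$, $Y$, $y_1$, $y_2$, $y_5$ and the ratios $y_j$ for $x_3,x_4$ all equal $(1+o(1))/s$. Also

$$y_3=\frac v{1-s},\qquad y_4=\frac{v+a}{1-s+a}.$$

These points are therefore feasible, and

$$\sum_j\frac1{y_j}=L+\frac2v\,\big(1+O(s+aM)\big)+O(Ms).$$

In (P2) we have $aM=o(1)$ and $\bar y=1+o(1)$. Hence $F=(2/v)(1+o(1))-2M+o(M)$, which changes sign at $v=(1+o(1))/M$.

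In (P1) we have $aM=O(s)$ and $s\bar y=O(s+T)$. Hence

$$F=\frac2v\,(1+O(s))-\frac{2M}{1+TY}\,(1+O(s+T)).$$

This is positive at $v=1/(2M)$. It is negative at $v=5M^{-1/2}$, since $1+TY\le(4+o(1))M^{1/2}$. The minimizer lies between these values, and $F=0$ gives the formula for $s^+$.

In both problems the formula for $\eta^+$ follows from (3.8). □

**4. The behavior of the iterates (slow convergence).** Let $\Omega$ be the nonempty, relatively open set of points of $W_I$ for (P1) that satisfy

$$2/M<s<M^{-1/2},\qquad 0<|\eta|<1/4,\qquad \sigma<\bar\sigma .$$

THEOREM 4.1. *Let $M$ be sufficiently large. Run the algorithm on* (P1) *from any $w^0\in\Omega$ and any $z^0<0$. Then $c^Tw^k-z^k\to0$ geometrically. There are constants $C_1,C_2>0$, depending on the problem and the initial data, such that*

$$C_1k^{-6M^{-3/2}}\le\|w^k-w^*\|\le C_2k^{-M^{-5/2}/7}\qquad(k\ge1).$$

*Moreover, $(w^k-w^*)/\|w^k-w^*\|$ converges to a vector parallel to the optimal edge.*

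PROOF. Put $\varepsilon=M^{-1/2}$, so that $Ms_*=1+\varepsilon+O(1/M)$. We claim that every state entering Step 2 is regular and satisfies at least one of

$$\text{(i)}\ \ s\le2/M\ \text{ and }\ T\le2\varepsilon,\qquad\qquad \text{(ii)}\ \ T\le\sigma .$$

By Lemma 3.1(a), condition (ii) holds after Step 1 whenever $s>s_*$. This covers the first iteration. Under either condition, Lemma 3.2 applies and gives

$$M^{1/2}/6\le Y\le3M,\qquad T^+\le 5M^{1/2}. \tag{4.1}$$

If (ii) holds, then $T^+=O_M(\sigma)$ and $s^+\le2/M$. The next state satisfies (i), whether or not the bound is raised.

If (i) holds, then $T=O(T^+/M)$, and so

$$Ms^+=(1+T^+)\big(1+O((1+T^+)/M)\big).$$

It follows that

$$T^+\ge2\varepsilon\ \Longrightarrow\ s^+>s_*,\qquad\qquad T^+\le\varepsilon/2\ \Longrightarrow\ s^+<s_* . \tag{4.2}$$

Thus the next state satisfies (i) if $s^+\le s_*$. Otherwise it satisfies (ii) after Step 1.

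Finally, (3.7) and Lemma 3.2 give

$$\ln(\eta^+/\eta)=-(1+o(1))\,T/M+O_M(\sigma). \tag{4.3}$$

Since $\sigma$ decreases geometrically, $\eta$ keeps its sign and $|\eta|$ stays below $1/2$. This proves the claim. As $\gamma\le M\sigma$ after the first Step 1, the gap also tends to zero geometrically.

Call an iteration *major* if it begins with $T\ge\varepsilon/2$ and raises the bound. Let iteration $k$ be major. Iteration $k+1$ may raise the bound again, but by (4.2) any later increase first occurs at a major iteration. Until then, $\gamma$ lies between two positive multiples of $(\sigma^k)^2$, with constants depending only on $M$. Here and below, superscripts $k$ denote iteration numbers.

While the bound is fixed, $T$ grows geometrically, and it cannot exceed $2\varepsilon$ on entering Step 2. Hence there are infinitely many major iterations $k_1<k_2<\cdots$. Each of them, except possibly iteration $0$, begins with $\varepsilon/2\le T\le5M^{1/2}$. Therefore

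$$\ln(1/\sigma^{k_{j+1}})=2\ln(1/\sigma^{k_j})+O_M(1).$$

Since $\sigma^k\to0$, the number $\ln(1/\sigma^{k_j})$ lies between positive multiples of $2^j$. By (4.1), so does $k_j$ for large $j$.

Sum $T$ over the states entering Step 2 in iterations $k_j,\dots,k_{j+1}-1$. By geometric growth, the sum is at most $3\varepsilon$. By (4.1), its last term is at least $\varepsilon/(6M)$. According to (4.3), these iterations reduce $\ln|\eta|$ by an amount between $\varepsilon/(7M^2)$ and $4\varepsilon/M$, apart from errors that are summable over the whole run.

The first $k$ iterations contain $\log_2k$ major ones, up to a bounded term. The stated bounds therefore hold for $|\eta^k|$. The point of the feasible set that represents $w^k$ is

$$(0,0,1,1)+\eta^k(0,0,1,-1)+O(\sigma^k),$$

and $\sigma^k$ decreases geometrically. This proves the remaining assertions. □

Given $\beta>0$, we may choose $M$ with $6M^{-3/2}\le\beta$. The same problem and starting point then give geometric convergence for $z^0=r^*$, by Proposition 2.1, and an error at least of order $k^{-\beta}$ for every $z^0<r^*$.

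**5. The behavior of the iterates (divergence).** We now consider (P2) and write $u=\sqrt M\,|\eta|$. We need two further kinds of steps. The first stops short of a crossing and brings $T$ very close to $1$.

LEMMA 5.1. *Apply Step 2 at a regular left state with $s\le2/M$, $u\le1$ and $\delta/10\le s/T\le2\delta$. The new state is a left state, and*

$$s^+=(1+o(1))\,s/T,\qquad T^+=1+O(1/M),\qquad \eta^+=\eta\,\big(1-(1+o(1))T\big).$$PROOF. Here $t=T(1+O(1/M))$ is of order $M^{-1/4}$. We estimate $G$ for $1/2\le\tau t\le2$.

The forms $\ell_3$, $\ell_4$ and $\sigma$ have $t_j=1+O(1/M)$ and $y_j=1+o(1)$. All other forms have $t_j=O(t)$ and $y_j$ of order $1/t$. Hence every term of $G$ is $O(t)$. The $O(M)$ pairs involving one of $\ell_1,\dots,\ell_5$ contribute $O(Mt)$. The $M^2$ pairs formed by $x_3$ and $x_4$ contribute $O(M^2t^3\eta^2)=O(Mt)$. Pairs of identical forms contribute nothing.

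The remaining pairs join $\sigma$ with $x_3$ or $x_4$. Their sum is $2M^2[f(t+t\eta)+f(t-t\eta)]$, where

$$f(v)=\frac{(1-v)^2(v-1/\tau)}{1-v+1/\tau}.$$

Since $f''$ is bounded on the relevant interval,

$$G=4M^2\left[(1+o(1))(t-1/\tau)+O(t/M)\right].$$

By Lemma 2.1, the minimizer satisfies $\tau t=1+O(1/M)$. Thus

$$tY=t+\tau t-\tau t^2(1+\eta^2)=1+O(1/M).$$

Now apply (3.8). □

The second kind of step carries the point across the midpoint of the optimal edge.

LEMMA 5.2. *Apply Step 2 at a regular left state with $\delta/20\le s\le\delta$, $T=1+O(1/M)$ and $1/3\le u\le1$. Then $\tau=\sqrt{1+u^{-2}}+o(1)$, and $Y=1+o(1)$. The new state is a left state, $\eta^+$ and $\eta$ have opposite signs, and*

$$2.4\le s^+/s\le4.2,\qquad 0.4\le u^+\le0.75 .$$

PROOF. Now $t=1+O(1/M)$. Also $t_1,t_2=o(1)$ and $t_3,t_4,t_5=1+o(1)$. For $1\le\tau\le4$, the terms of $G$ are as follows.

- The $4M^2$ pairs joining $\sigma$ with $x_3$ or $x_4$ each contribute $\eta^2(\tau-1+o(1))$.
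- The $M^2$ pairs joining $x_3$ with $x_4$ each contribute $4\eta^2(\tau-1+o(1))$.
- The $8M$ pairs joining $\ell_1$ or $\ell_2$ with a repeated form each contribute $-1/(1+\tau)+o(1)$.
- All other pairs contribute $o(M)$ in total.

Therefore

$$G=8M\left[u^2(\tau-1)-\frac1{1+\tau}+o(1)\right],$$

which gives the value of $\tau$. By (3.8),

$$Y=1+o(1),\qquad s^+=(1+\tau+o(1))s,\qquad \eta^+=(1-\tau+o(1))\eta .$$

In particular, $u^+=\sqrt{1+u^2}-u+o(1)$. The numerical bounds follow from $1/3\le u\le1$. □

To repeat these steps forever, we must arrange that $s/T$ enters the range of Lemma 5.1 after each run of crossings. The form $\ell_5$ was chosen for this purpose. By Lemma 3.1(b), the error of a new bound can be made arbitrarily small by bringing $q$ close to $\delta^2$.

Fix

$$\sigma^0=\bar\sigma,\qquad \eta^0=\tfrac12M^{-1/2},\qquad z^0=-\bar\sigma,$$

and regard $p^0\in[\delta,2\delta]$ as a parameter. A *gate* is a pair $(J,k)$, where $J$ is a compact parameter interval of positive length, with the following properties.

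1. On $J$, the state at the beginning of iteration $k$ depends continuously on $p^0$.
2. It is a regular left state with $T\ge1/2$ and $u\le0.75$.
3. The number $q-\delta^2$ vanishes at one endpoint of $J$ and is positive on the rest of $J$.

By (3.2), a regular left state has $q<\delta^2$ if $s\le1.1\,\delta$, and $q>\delta^2$ if $s\ge1.9\,\delta$. We shall use the following consequence.

OBSERVATION 5.1. Suppose that properties 1 and 2 hold on an interval, with $s\le1.1\,\delta$ at one end and $s\ge1.9\,\delta$ at the other. Cutting the interval at the zero of $q-\delta^2$ nearest the latter end produces a gate. In particular, there is a gate with $k=0$.

LEMMA 5.3. *Let $(J,k)$ be a gate.*

(a) *There are gates $(J',k')$, with $J'\subset J$ and $k'$ arbitrarily large, such that on $J'$*

$$\tfrac12\le\eta^{k'}/\eta^k\le1-\tfrac13M^{-1/4},\qquad \tfrac12\le\eta^i/\eta^k\le2\quad(k\le i\le k').$$

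(b) *If $u^k\ge0.4$ on $J$, there are gates $(J',k')$, with $J'\subset J$ and $k'$ arbitrarily large, such that $u^{k'}\ge0.4$ and $\eta^{k'}\eta^k<0$ on $J'$.*

*In both cases all intermediate states are regular. The bound is raised in iteration $k$ and is not raised in iterations $k+1,\dots,k'-1$.*

PROOF. By Lemma 3.1(b), iteration $k$ replaces $\gamma$ by $\gamma^\sharp$. This value is continuous on $J$. It is zero at one endpoint, say $p^\sharp$, and positive elsewhere. The new $T$ is $O_M(\sigma)$, so Step 2 is a crossing.

Further crossings follow as long as $T\le M^{-9/8}$. Each ends with $s=(1+o(1))/M$, so the next Step 1 leaves the bound unchanged. During these crossings $T$ increases geometrically and $\sigma$ decreases geometrically. By (3.7) and Lemma 3.2, any run of them multiplies $\eta$ by

$$1+O(M^{-9/8}). \tag{5.1}$$

Let $i_0>k$ be the first index for which $T^{i_0}$ reaches $M^{-9/8}$ somewhere on $J$. Such an index exists because $\gamma^\sharp$ is not identically zero. Cut $J$ at the point nearest $p^\sharp$ where $T^{i_0}=M^{-9/8}$, and keep the part containing $p^\sharp$. On this part iteration $i_0$ is a crossing. The continuous function $T^{i_0+1}$ is zero at $p^\sharp$ and equals $(1+o(1))M^{-1/8}$ at the other end. We can therefore cut again in the same way, and continue indefinitely.

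For every $i>i_0$ we obtain an interval on which iterations $k,\dots,i-1$ are crossings and state $i$ is continuous. The ratio $T^i/s^i$ is zero at one end and exceeds $10/\delta$ at the other. Choose $i$ as large as desired with $i-k$ even, so that state $i$ is a left state.

For (a), take a subinterval on which $s^i/T^i$ stays in $[\delta,2\delta]$ and has the two extreme values at the ends. Apply Lemma 5.1 and then Observation 5.1. This gives a gate with $k'=i+1$. Since

$$(\tfrac12+o(1))M^{-1/4}\le T^i\le(1+o(1))M^{-1/4},$$

the estimates for $\eta$ follow from (5.1) and Lemma 5.1. They also show that $u\le0.75$ at the new gate.

For (b), use the range $[\delta/10,\,0.8\,\delta]$ instead. After the step of Lemma 5.1 we have

$$\delta/20\le s\le0.9\,\delta,\qquad T=1+O(1/M),\qquad 1/3\le u\le1,$$

and $\eta$ has not changed sign. By Lemma 3.1(b), the bound is not raised. Lemma 5.2 therefore describes iteration $i+1$. It reverses the sign of $\eta$ and gives $0.4\le u\le0.75$ and $T=1+o(1)$. The resulting $s$ is below $\delta$ at one end of the interval and above $1.9\,\delta$ at the other. Observation 5.1 gives a gate with $k'=i+2$.

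Every step used has $Y\ge M^{1/5}$, except the step of Lemma 5.2, which has $Y=1+o(1)$. That step directly follows one of the former kind. Thus $\sigma$ stays below $\bar\sigma$, and all states are regular. □

THEOREM 5.1. *Let $M$ be sufficiently large, and run the algorithm on* (P2) *with the initial bound $z^0=-\bar\sigma$.*

(a) *There are uncountably many starting points for which the iterates do not converge. Their sequences have limit points on both sides of the midpoint of the optimal edge.*

(b) *For every positive sequence $\varepsilon_k\to0$, there is a starting point for which $w^k\to w^*$ and $\|w^k-w^*\|/\varepsilon_k\to\infty$.*

*In both cases $c^Tw^k-z^k\to0$ geometrically.*

PROOF. Start from a gate $(J_0,0)$ and apply Lemma 5.3 repeatedly. We get gates $(J_j,k_j)$ with nested compact intervals. Take $p^0\in\bigcap_jJ_j$. All states of its orbit are regular. By the last paragraph of the preceding proof, $\sigma^k$ tends to zero geometrically. So does the gap, since $\gamma\le M\sigma$.

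For (a), always use Lemma 5.3(b). The numbers $\eta^{k_j}$ alternate in sign, and $|\eta^{k_j}|\ge0.4M^{-1/2}$. The even and odd subsequences therefore accumulate on opposite sides of $w^*$. At every stage there are infinitely many choices for the next index. The indices $k_j$ are exactly the iterations that raise the bound, so different sequences of choices give different starting points. Hence there are uncountably many such points.

For (b), always use Lemma 5.3(a). For $j\ge1$, choose $k_j$ so large that $\varepsilon_k\le4^{-j}$ for all $k\ge k_j$. When $k_j\le k\le k_{j+1}$,

$$2^{-j-1}\eta^0\le\eta^k\le2\left(1-\tfrac13M^{-1/4}\right)^j\eta^0 .$$

Thus $w^k\to w^*$. Since $\|w^k-w^*\|$ is at least a fixed positive multiple of $\eta^k$, the ratio $\|w^k-w^*\|/\varepsilon_k$ tends to infinity. □

**References**

[1] Bayer, D. A. and Lagarias, J. C. (1989). The Nonlinear Geometry of Linear Programming, Parts I and II. *Trans. Amer. Math. Soc.* **314** 499–581.

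[2] Bolte, J. and Pauwels, E. (2022). Curiosities and Counterexamples in Smooth Convex Optimization. *Math. Programming* **195** 553–603.

[3] Deza, A., Nematollahi, E. and Terlaky, T. (2008). How Good Are Interior Point Methods? Klee–Minty Cubes Tighten Iteration-Complexity Bounds. *Math. Programming* **113** 1–14.

[4] Gilbert, J. C., Gonzaga, C. C. and Karas, E. (2005). Examples of Ill-Behaved Central Paths in Convex Optimization. *Math. Programming* **103** 63–94.

[5] Hall, L. A. and Vanderbei, R. J. (1993). Two-Thirds Is Sharp for Affine Scaling. *Oper. Res. Lett.* **13** 197–201.

[6] Karmarkar, N. (1984). A New Polynomial-Time Algorithm for Linear Programming. *Combinatorica* **4** 373–395.

[7] Mascarenhas, W. F. (1997). The Affine Scaling Algorithm Fails for Stepsize 0.999. *SIAM J. Optim.* **7** 34–46.

[8] Megiddo, N. and Shub, M. (1989). Boundary Behavior of Interior Point Algorithms in Linear Programming. *Math. Oper. Res.* **14** 97–146.

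[9] Monteiro, R. D. C. (1991). Convergence and Boundary Behavior of the Projective Scaling Trajectories for Linear Programming. *Math. Oper. Res.* **16** 842–858.

[10] Monteiro, R. D. C., Tsuchiya, T. and Wang, Y. (1993). A Simplified Global Convergence Proof of the Affine Scaling Algorithm. *Ann. Oper. Res.* **47** 443–482.

[11] Muramatsu, M. and Tsuchiya, T. (1996). Convergence Analysis of the Projective Scaling Algorithm Based on a Long-Step Homogeneous Affine Scaling Algorithm. *Math. Programming* **72** 291–305.

[12] Todd, M. J. and Burrell, B. P. (1986). An Extension of Karmarkar's Algorithm for Linear Programming Using Dual Variables. *Algorithmica* **1** 409–424.

[13] Tseng, P. and Luo, Z.-Q. (1992). On the Convergence of the Affine-Scaling Algorithm. *Math. Programming* **56** 301–319.
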